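\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\epsilon}
\newcommand{\pot}{h_{\mathrm{pot}}}
\newcommand{\vc}{\circledast}
\newcommand{\cc}{\boxtimes}
\newcommand{\ch}{\mathsf c}
\newcommand{\zero}{\mathsf 0}
\newcommand{\one}{\mathsf 1}
\newcommand{\HH}{\mathsf H}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
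\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Threshold Saturation from a Bounded Plate\\in Multidimensional Spatially Coupled Codes over BMS Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We extend decoding from a bounded shortened region, previously proved for the binary erasure channel (BEC), to binary-input memoryless symmetric (BMS) channels, and we bound the required shortening from both sides. Consider a regular LDPC ensemble with $3\leq d_v<d_c$ and uniform hypercube coupling of width $W$ in dimension $d$. Let the channel entropy be $\delta>0$ below the potential threshold of a degraded BMS family. If $W\geq C\delta^{-1/2}$, shortening a plate of thickness $W$ and side at least $C\sqrt d\,W/\delta$ drives density evolution to perfect decoding, however large the torus. Conversely, for $d\geq2$, small $\delta$, and large tori, every successful shortened set has at least $W^d(c\sqrt d/\delta)^{d-1}$ positions, and a successful hypercube has side at least $c\sqrt d\,W/\delta$. The constants depend only on the degrees. In each fixed dimension $d\geq2$, plates therefore have optimal order, while hypercubes lose a factor of order $1/\delta$. Both bounds also hold for MacKay--Neal (MN) codes on the BEC for all $\ell>r\geq2$, $g\geq2$, with $\delta$ the gap to capacity. The sufficient condition holds for $(\ell,3,3)$ MN codes, $\ell\geq4$, on every BMS channel of capacity above the design rate. The MN sufficiency results use Kasai's fixed-point positivity theorems. The proofs combine a moving-window potential inequality with an isoperimetric energy barrier.
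\end{abstract}

\section{Introduction}\label{sec:intro}
A terminated chain of coupled LDPC codes~\cite{Conv1999} can be decoded beyond the iterative threshold of its components. This threshold saturation was proved on the BEC in~\cite{KRU2011} and on BMS channels in~\cite{KRU2013}, and potential functions later gave short proofs~\cite{Maxwell2014,Kumar2014}. Ohashi, Kasai, and Takeuchi~\cite{MD2013} proposed coupling on a $d$-dimensional torus and shortening only a hypercube. Kasai~\cite[Theorems 1.1 and 1.2]{KasaiBEC} proved that, on the BEC, a hypercube independent of the torus size suffices for regular LDPC and MN codes.

That work leaves open the extension to general message densities, usable bounds on the width and region, and the possibility of smaller regions~\cite[Section 7]{KasaiBEC}. We address all three questions. Our sufficient condition is explicit and applies to BMS channels. It uses a plate that is long in only $d-1$ directions. For regular codes, and for MN codes on the BEC, a converse over all shortened sets shows that the plate has the optimal order of size near the threshold.

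\subsection{Main results}\label{sec:main}
Positions form the torus $(\Z/L\Z)^d$, and $V=L^d$. For an integer $w\geq1$, put $W=2w+1$ and assume $L\geq W$. Edge offsets have the uniform distribution $p_w$ on $K_w=\{-w,\ldots,w\}^d$. A set $S$ of positions \emph{decodes} if, after all variables in $S$ are shortened, sum-product density evolution converges to perfect information at every position. For odd $s=2R+1$, the \emph{plate} of side $s$ is
\begin{equation}\label{eq:plate}
 \Pi_s=\{-w,\ldots,w\}\times\{-R,\ldots,R\}^{d-1},\qquad |\Pi_s|=Ws^{d-1}.
\end{equation}
On the torus it is read modulo $L$. A \emph{degraded family} consists of BMS channels $\ch_h$, $0\leq h\leq1$, ordered by degradation, where $\ch_h$ has entropy $h$. The erasure, binary symmetric, and Gaussian channels each form such a family.

\begin{theorem}[Critical shortening of regular LDPC codes]\label{thm:main}
Fix $3\leq d_v<d_c$. There are $c_0,C_0>0$, depending only on the degrees, with the following properties. Take any degraded family, with potential threshold $\pot$ as in Definition~\ref{def:threshold}, and transmit over $\ch_h$, where $\delta=\pot-h>0$.
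\begin{enumerate}
\item[(A)] Let $d\geq1$, let $s$ be odd, and suppose that
\begin{equation}\label{eq:sufficient}
 W\geq\frac{C_0}{\sqrt\delta},\qquad s\geq\frac{C_0\sqrt d\,W}{\delta}.
\end{equation}
Then $\Pi_s$ decodes for every $L$. For each $\xi>0$, all variable-to-check message entropies are at most $\xi$ after $t_0+C_0dL/(W\delta)$ iterations, where $t_0$ does not depend on $L$.
\item[(B)] Let $d\geq2$, $w\geq1$, $\delta\leq c_0$, and $L\geq dW/\delta$. Every set $S$ that decodes satisfies
\begin{equation}\label{eq:necessary}
 |S|\geq W^d\Bigl(\frac{c_0\sqrt d}{\delta}\Bigr)^{d-1},
\end{equation}
and every hypercube containing $S$ has side greater than $c_0\sqrt d\,W/\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Shortening of MN codes below capacity]\label{thm:mn}
Use the $(\ell,r,g)$ MN ensemble of Section~\ref{sec:mn} on a channel of capacity $r/\ell+\delta$, $\delta>0$. With constants depending only on the degrees:
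\begin{enumerate}
\item[(i)] statement (A) holds on every such BMS channel if $r=g=3$ and $\ell\geq4$;
\item[(ii)] statements (A) and (B) hold on the BEC for all $\ell>r\geq2$, $g\geq2$.
\end{enumerate}
In either case, fix the channel and $d,W,s$ as in (A). For every $\xi>0$, some finite code with these parameters has transmitted rate at least $r/\ell-\xi$ and average sum-product bit-error probability at most $\xi$.
\end{theorem}

Suppose that the width satisfies~\eqref{eq:sufficient} and that (B) applies. The least number of shortened positions is then $W^d\,\Theta(\sqrt d/\delta)^{d-1}$, whereas the smallest successful hypercube has $W^d\,\Theta(\sqrt d/\delta)^{d}$ positions. In two dimensions, a bar with order $W^2/\delta$ positions replaces a square with order $W^2/\delta^2$ positions. The sufficient width does not depend on $d$. The channel enters~\eqref{eq:sufficient} only through $\delta$, so one geometry serves all the covered channels whose gap is at least $\delta$.

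A hypercube of side $s\geq W$ contains $\Pi_s$. The BEC case of (A) therefore implies the density-evolution assertions of~\cite[Theorems 1.1 and 1.2]{KasaiBEC}. Theorem~\ref{thm:transfer} (decoding from a plate) gives numerical constants in terms of the fixed-point potentials and also covers irregular ensembles.

\subsection{Outline of the proof}\label{sec:outline}
The argument has five steps, located in Table~\ref{tab:roadmap}. The spatial steps are proved first. Their hypotheses are verified for each code family afterward.

\noindent\textbf{1. A potential gap.}
A channel margin $\delta$ forces the potential of every nonzero homogeneous fixed point to exceed some $\Delta$ of order $\delta$.

\noindent\textbf{2. A moving window.}
Average the local potential over a smooth window of side $n$. While the window moves in directions in which the profile increases, errors arise from the lattice, the edge of the window, and the current change of the messages. The first two errors telescope. Their total is $O(W^{-2}+\sqrt d\,W/n)$ for a path of any length.

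\noindent\textbf{3. Decoding throughout the torus.}
Move the window out through a face of the plate and then along the diagonal. Its potential starts at zero and stays below $\Delta$ at most iterations. Far away, it meets an almost constant, almost stationary part of the profile. By Step 1, the messages there are almost perfect, and they bound those on the torus.

\noindent\textbf{4. An energy barrier.}
A decoded set gains at most $\delta$ per position and pays for its boundary. An isoperimetric inequality gives a barrier of height $W^d(c_0\sqrt d/\delta)^{d-1}$.

\noindent\textbf{5. Necessary shortening.}
Along a comparison trajectory, each shortened position supplies at most one unit of energy. Hence $|S|$ must reach the height of the barrier. A hypercube acts on its exterior only through its outer shell, which gives the bound on its side.

\begin{table}[tb]
\centering\small
\caption{Steps 1--3 prove statement (A), and Steps 4--5 prove statement (B).}\label{tab:roadmap}
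\begin{tabular}{@{}lll@{}}
\toprule
Step & Conclusion & Reference\\\midrule
1. Potential gap & $\Delta$ is at least a multiple of $\delta$ & Lemma~\ref{lem:gap}; Sections~\ref{sec:regsuff}, \ref{sec:mnsuff}\\
2. Moving window & Spatial errors telescope & Lemmas~\ref{lem:step}, \ref{lem:window}\\
3. Entire torus & The plate decodes & Section~\ref{sec:path}\\
4. Energy barrier & Growth has a boundary cost & Lemmas~\ref{lem:energy}, \ref{lem:iso}\\
5. Necessary shortening & Small sets fail & Theorem~\ref{thm:barrier}; Sections~\ref{sec:regnec}, \ref{sec:mnnec}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to earlier work}\label{sec:related}
The closest result is~\cite{KasaiBEC}, whose ensemble we use. Its proof passes from flat fronts to balls through a finite cover of directions, and its constants involve advancement times that are not estimated. There are two new ingredients here.
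\begin{enumerate}
\item Lemma~\ref{lem:step} (window inequality) and the path in Section~\ref{sec:path} work directly with density-valued profiles on the $d$-dimensional lattice. They give explicit constants and permit a plate.
\item Theorem~\ref{thm:barrier} (necessary shortening) bounds shortened sets of arbitrary shape, with matching dependence on the gap.
\end{enumerate}

The window inequality localizes the endpoint identity of~\cite[Lemma 3.1]{KasaiBEC}. Both descend from the shift argument of~\cite{Maxwell2014,Kumar2014} and from continuous and discrete spatial integration~\cite{Waves2015}. The calculus of densities is that of~\cite{Kumar2014}. Positivity of MN fixed-point potentials is due to Kasai, on the BEC in~\cite{KasaiBEC} and on BMS channels in~\cite{KasaiBMS}. The latter paper treats one-dimensional chains. A multidimensional continuum model with a prescribed outer boundary is analyzed in~\cite{Potential2013}.

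The competition between volume and boundary is the classical picture of nucleation~\cite{Volmer1926}, offered as an analogy in~\cite[Remark 4.4]{KasaiBEC}. Seed size in one-dimensional mean-field models is studied in~\cite{Caltagirone2014}. Our bound of energy by perimeter follows the idea of Modica and Mortola~\cite{MM1977}, and the comparison of scales in Lemma~\ref{lem:iso} (isoperimetry) follows Coulhon and Saloff-Coste~\cite{CSC1993}. The check-message form of the potential in Section~\ref{sec:regnec}, the fixed-point property of its minimizers, and its descent along interpolated iterations appear for uncoupled codes in~\cite[Section 3]{KU2026}, which also credits Mergen for this potential.

\section{Preliminaries and an explicit sufficient condition}\label{sec:prelim}
This section puts both code families in one form, states the common sufficient condition, and proves Step 1.

Let $\X$ be the set of symmetric log-likelihood-ratio densities. \emph{On the BEC we let $\X$ consist of the erasure densities only.} This subset is closed under all operations and limits below. Write $\zero$ for perfect information, $\one$ for no information, and $\vc,\cc$ for variable and check convolution. The relation $x\preceq x'$ means that $x'$ is degraded from $x$. Let $H$ and $Z$ be the entropy and Bhattacharyya functionals, and put
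\[
 \hat x_k=\int\bigl(1-\tanh^{2k}(\alpha/2)\bigr)\,x(d\alpha),\qquad
 \gamma_k=\frac1{2k(2k-1)\ln2},\qquad \sum_{k\geq1}\gamma_k=1.
\]
We use the following standard facts; see~\cite[Chapter 4]{RU2008}, \cite[Section II]{Kumar2014}, and~\cite[Section 2.3]{KasaiBMS}. Mixtures, both convolutions, $Z$, and the maps $x\mapsto\hat x_k\in[0,1]$ preserve order. The space $\X$ is compact in the metric $\sum_k\gamma_k|\hat x_k-\hat x'_k|$. Both convolutions are continuous, the order is closed, and monotone sequences converge. Moreover,
\begin{gather}
 H(x)=\sum_k\gamma_k\hat x_k,\quad
 H(x\vc y)=\sum_k\gamma_k\hat x_k\hat y_k,\quad
 1-\widehat{(x\cc y)}_k=(1-\hat x_k)(1-\hat y_k),\label{eq:series}\\
 H(x)\leq Z(x)\leq\sqrt{\hat x_1},\quad Z(x\vc y)=Z(x)Z(y),\quad Z(x\cc y)\leq Z(x)+Z(y).\label{eq:bhatt}
\end{gather}
The middle identity in~\eqref{eq:series} follows from the other two and the duality rule $H(x\vc y)+H(x\cc y)=H(x)+H(y)$.

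Extend $H$, the coordinates $\hat x_k$, and the convolutions linearly to signed measures. An \emph{increment} is a difference $b=x'-x$ with $x\preceq x'$. Its coordinates are nonnegative, so~\eqref{eq:series} gives
\begin{equation}\label{eq:increment}
 0\leq H(y\vc b)\leq H(b),\qquad 0\leq H(y\cc b)\leq H(b)\qquad(y\in\X).
\end{equation}

\begin{definition}[Ensemble and potential]\label{def:ensemble}
There are $m$ edge types, and a fraction $D_a>0$ of the edges has type $a$. There are finitely many node classes. Variable class $\nu$ has $\lambda_\nu$ nodes per edge, degree vector $\bd_\nu=(d_{\nu a})_a$, and channel $\ch_\nu\in\X$. A punctured class has $\ch_\nu=\one$. Check class $\mu$ has $\rho_\mu$ nodes per edge and degree vector $\bd_\mu$. Thus $D_a=\sum_\nu\lambda_\nu d_{\nu a}=\sum_\mu\rho_\mu d_{\mu a}$. Total degrees lie in $[2,d_v]$ for variables and in $[2,d_c]$ for checks. With multi-index powers and unit vectors $\be_a$, define on $\X^m$
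\begin{align*}
 f_a(\by)&=\sum_\nu\frac{\lambda_\nu d_{\nu a}}{D_a}\,\ch_\nu\vc\by^{\vc(\bd_\nu-\be_a)},&
 Q_a(\bx)&=\sum_\mu\frac{\rho_\mu d_{\mu a}}{D_a}\,\bx^{\cc(\bd_\mu-\be_a)},\\
 \HH(\bx)&=\sum_aD_aH(x_a),&
 \ip{\bx}{\by}&=\sum_aD_aH(x_a\vc y_a),\\
 F(\by)&=\sum_\nu\lambda_\nu H(\ch_\nu\vc\by^{\vc\bd_\nu}),&
 G(\bx)&=\HH(\bx)-\sum_\mu\rho_\mu H(\bx^{\cc\bd_\mu}).
\end{align*}
The homogeneous update is $T=f\circ Q$, and the potential per edge is
\begin{equation}\label{eq:potential}
 U(\bx)=\ip{\bx}{Q(\bx)}-G(\bx)-F(Q(\bx)).
\end{equation}
\end{definition}

Order and increments on $\X^m$ are componentwise. Distances are averaged with the weights $D_a$, so any two points of an order interval $[\bx,\bx']$ are within $\HH(\bx'-\bx)$ of each other. By~\eqref{eq:series}, the pairing of two increments is nonnegative. Along a segment with direction $\bb$, the functions $F,G$ are polynomials. The product rule and duality give
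\begin{equation}\label{eq:gradients}
 \frac d{d\tau}F(\by+\tau\bb)=\ip{f(\by+\tau\bb)}{\bb},\qquad
 \frac d{d\tau}G(\bx+\tau\bb)=\ip{Q(\bx+\tau\bb)}{\bb}.
\end{equation}

\begin{definition}[Shortened density evolution]\label{def:DE}
Place a copy of the node population at each position. Split the sockets of each type at random into equal groups indexed by $K_w$, and match corresponding groups uniformly, as in~\cite[Definition 2.1]{KasaiBEC}. Variables in $S$ are fixed to zero and are not transmitted. With $A\bu(\bi)=\sum_{\bk}p_w(\bk)\bu(\bi+\bk)$, density evolution is
\begin{equation}\label{eq:DE}
 \bu^0=[\one]_S,\qquad \bu^{t+1}=\bigl[f(AQ(A\bu^t))\bigr]_S,
\end{equation}
where $[\,\cdot\,]_S$ replaces the values on $S$ by $\zero$.
\end{definition}

The sequence $\bu^t$ decreases in $t$, and it decreases when $S$ is enlarged or the channel is improved. Starting from the channel observations gives a sequence between $\bu^{t+1}$ and $\bu^t$, with the same limit. If the messages converge to $\zero$, so do the posterior densities $\ch_\nu\vc(AQ(A\bu^t))^{\vc\bd_\nu}$.

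\begin{theorem}[Decoding from a plate]\label{thm:transfer}
Let $\Delta>0$, and suppose that $U(\bx)\geq\Delta$ at every fixed point $\bx\neq\zero$ of $T$. Let $d\geq1$, let $s$ be odd, and assume
\begin{equation}\label{eq:explicit}
 W^2\geq\frac{d_v^2+d_c^2}{2\Delta},\qquad s\geq3W+\frac{6\sqrt d\,W}{\Delta}.
\end{equation}
Shorten $\Pi_s$. For every $\xi>0$ there is a $t_0$, independent of $L$, such that $\HH(\bu^t(\bi))\leq\xi$ at all positions whenever $t\geq t_0+3dL/(W\Delta)$.
\end{theorem}

Section~\ref{sec:window} proves this theorem. The next lemma supplies its hypothesis with $\Delta$ proportional to the channel margin.

\begin{lemma}[From a channel margin to a potential gap]\label{lem:gap}
Suppose that variable class $\nu$ has $n$ sockets, all of type $a$, and channel $\ch$. Let $\ch'\succeq\ch$, and suppose that all fixed points have nonnegative potential when this channel is replaced by $\ch'$. Then every fixed point $\bx$ of the original system satisfies
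\begin{equation}\label{eq:gap}
 U(\bx)\geq\lambda_\nu\,Z(Q_a(\bx))^{2n}\,\bigl(H(\ch')-H(\ch)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Write $T',U'$ for the update and potential with $\ch'$. Since $T'\bx\succeq\bx$, the iterates of $\bx$ under $T'$ increase to a fixed point. A point $\bx_\tau$ on the segment between two consecutive iterates satisfies $T'\bx_\tau\succeq\bx_\tau$. The coordinates of $Q(\bx_\tau)$ are nondecreasing in $\tau$. Hence~\eqref{eq:gradients} gives
\[
 \frac d{d\tau}U'(\bx_\tau)=\Bigl\langle\bx_\tau-T'\bx_\tau,\frac d{d\tau}Q(\bx_\tau)\Bigr\rangle\leq0.
\]
By continuity, $U'(\bx)$ is at least the potential of the limit, which is nonnegative. With $y=Q_a(\bx)^{\vc n}$, we have $U(\bx)-U'(\bx)=\lambda_\nu H((\ch'-\ch)\vc y)$. Now use~\eqref{eq:series} and $\hat y_k\geq\hat y_1\geq Z(y)^2$.
\end{proof}

\section{A window inequality and decoding from a plate}\label{sec:window}
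We carry out Steps 2 and 3 on $\Z^d$. The periodic lift of the torus recursion is shortened on a set containing $\Pi_s$. It is therefore bounded above by the recursion on $\Z^d$ with the single plate $\Pi_s$, and it is enough to bound the latter for $\norm{\bi}_\infty\leq L/2$.

\subsection{Moving the window by one position}
Given a profile $\bu$, put $\bz=A\bu$, $\bv=Q(\bz)$, and $\by=A\bv$. Let $\phi$ be a finitely supported probability distribution on $\Z^d$, and set $\psi(\bi)=\sum_{\bk}p_w(\bk)\,[\phi(\bi)-\phi(\bi+\bk)]_+$. For a window at $\bp\in\Z^d$, define
\begin{align}
 \mathcal E(\bp)&=\sum_{\bi}\phi(\bi-\bp)\bigl[\ip{\bz(\bi)}{\bv(\bi)}-G(\bz(\bi))-F(\by(\bi))\bigr],\label{eq:E}\\
 \mathcal R(\bp)&=\sum_{\bi}\Bigl[\psi(\bi-\bp)\HH(\bv(\bi))
 +\phi(\bi-\bp)\frac{d_c^2\,\HH(\bz(\bi))+d_v^2\,\HH(\by(\bi))}{6W^2}\Bigr].\label{eq:R}
\end{align}
A constant profile $\bx$ has $\mathcal E=U(\bx)$. Fix a standard basis vector $\be$ of $\Z^d$. For any profile write $\partial\bu(\bi)=\bu(\bi+\be)-\bu(\bi)$ and $\bar\bu(\bi)=\frac12(\bu(\bi+\be)+\bu(\bi))$.

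\begin{lemma}[Window inequality]\label{lem:step}
Let $\Sigma=\bp+\operatorname{supp}\phi$. Suppose that $\partial\bz,\partial\bv,\partial\by$ are increments on $\Sigma+K_w$. Let $\bu'\preceq\bu$ be a profile with $\bu'\preceq f(\by)$ on $\Sigma\cup(\Sigma+\be)$. Then
\begin{equation}\label{eq:step}
 \mathcal E(\bp+\be)-\mathcal E(\bp)\leq\mathcal R(\bp+\be)-\mathcal R(\bp)
 +\frac1W\sum_{\bi}\phi(\bi-\bp)\,\HH\bigl(\bar\bu(\bi)-\bar\bu'(\bi)\bigr).
\end{equation}
\end{lemma}

The function $\mathcal R$ does not depend on $\be$, so its differences telescope even when the path turns. In the application, $\bu'$ is the next iterate, and the last term telescopes in time.

\begin{proof}
Two adjacent averaging cubes differ in one layer each. Hence $\partial\bz$ and $\partial\by$ are each $1/W$ times a difference of two elements of $\X^m$.

Fix a position in $\Sigma$ and put $\bb=\partial\by$. The third derivative of $\tau\mapsto F(\by+\tau\bb)$ on $[0,1]$ is a sum over classes $\nu$ and ordered triples of distinct sockets. A triple of types $a,a',a''$ contributes $\lambda_\nu H(x\vc b_a\vc b_{a'}\vc b_{a''})$ for some $x\in\X$. Expanding $b_{a'}\vc b_{a''}$ gives two densities with coefficient $W^{-2}$ and two with coefficient $-W^{-2}$. By the increment bound~\eqref{eq:increment}, the contribution is at most $2\lambda_\nu W^{-2}H(b_a)$ in absolute value. At most $d_{\nu a}d_v^2$ triples begin with type $a$. The third derivative is therefore bounded in absolute value by $2d_v^2W^{-2}\HH(\partial\by)$. The same argument with $\cc$ gives $2d_c^2W^{-2}\HH(\partial\bz)$ for $G$.

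The error of the trapezoidal rule on $[0,1]$ is at most $1/12$ of the largest absolute second derivative of the integrand. Applying it to~\eqref{eq:gradients} yields
\begin{equation}\label{eq:trapezoid}
 \partial G(\bz)\geq\ip{\bar\bv}{\partial\bz}-\frac{d_c^2}{6W^2}\HH(\partial\bz),\qquad
 \partial F(\by)\geq\ip{\overline{f(\by)}}{\partial\by}-\frac{d_v^2}{6W^2}\HH(\partial\by).
\end{equation}
Both $\overline{f(\by)}-\bar\bu'$ and $\bar\bu-\bar\bu'$ are increments, and the coordinates of $\partial\by$ lie in $[0,1/W]$. Thus
\[
 \ip{\overline{f(\by)}}{\partial\by}\geq\ip{\bar\bu'}{\partial\by}\geq\ip{\bar\bu}{\partial\by}-\HH(\bar\bu-\bar\bu')/W.
\]
Together with the identity $\partial\ip{\bz}{\bv}=\ip{\bar\bz}{\partial\bv}+\ip{\partial\bz}{\bar\bv}$, this gives on $\Sigma$
\begin{align}
 \partial\bigl[\ip{\bz}{\bv}-G(\bz)-F(\by)\bigr]
 &\leq\ip{A\bar\bu}{\partial\bv}-\ip{\bar\bu}{A\partial\bv}\notag\\
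 &\quad+\frac{d_c^2\,\HH(\partial\bz)+d_v^2\,\HH(\partial\by)}{6W^2}+\frac{\HH(\bar\bu-\bar\bu')}W.\label{eq:local}
\end{align}
Sum against $\phi(\cdot-\bp)$. Since $p_w$ is symmetric, the first two terms on the right give
\[
 \sum_{\bi,\bk}p_w(\bk)\bigl[\phi(\bi-\bp)-\phi(\bi+\bk-\bp)\bigr]\ip{\bar\bu(\bi+\bk)}{\partial\bv(\bi)}
 \leq\sum_{\bi}\psi(\bi-\bp)\HH(\partial\bv(\bi)).
\]
Only $\bi\in\Sigma+K_w$ contribute, and there the pairing lies in $[0,\HH(\partial\bv(\bi))]$. By linearity of $\HH$, this bound and the third term of~\eqref{eq:local} add up to $\mathcal R(\bp+\be)-\mathcal R(\bp)$.
\end{proof}

\begin{lemma}[A smooth window]\label{lem:window}
For each $n\geq1$ there is a distribution $\phi$ on $\{1,\ldots,n\}^d$ with $\sum_{\bi}\psi(\bi)\leq\sqrt d\,W/(n+1)$.
\end{lemma}
\begin{proof}
Put $\omega(i)=\sqrt{2/(n+1)}\,\sin(\pi i/(n+1))$ for $1\leq i\leq n$, and $\omega(i)=0$ otherwise. Then $\norm\omega_2=1$ and
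\[
 \norm{\omega(\cdot+1)-\omega}_2^2=2-2\cos\frac\pi{n+1}\leq\frac{\pi^2}{(n+1)^2}.
\]
By the triangle inequality, the overlap $o_k=\sum_i\omega(i)\omega(i+k)\in[0,1]$ satisfies $2(1-o_k)\leq\pi^2k^2/(n+1)^2$. Take $\phi(\bi)=\prod_j\omega(i_j)^2$. The Cauchy--Schwarz inequality gives
\[
 \sum_{\bi}[\phi(\bi)-\phi(\bi+\bk)]_+
 \leq\bigl\lVert\sqrt\phi-\sqrt{\phi(\cdot+\bk)}\bigr\rVert_2
 =\Bigl(2-2\prod_jo_{k_j}\Bigr)^{1/2}\leq\frac{\pi\norm{\bk}_2}{n+1}.
\]
The mean of $\norm{\bk}_2^2$ under $p_w$ is $d(W^2-1)/12$, and $\pi^2<12$.
\end{proof}

\subsection{From the plate to the whole torus}\label{sec:path}
We now choose a path on which the hypotheses of Lemma~\ref{lem:step} (window inequality) hold at every iteration.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $s=2R+1$ and use Lemma~\ref{lem:window} (smooth window) with $n=R-3w$. Since $2(n+1)=s-3W+4$, the size conditions~\eqref{eq:explicit} give $n\geq1$ and, for every profile,
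\begin{equation}\label{eq:Rbound}
 0\leq\mathcal R\leq\frac{\sqrt d\,W}{n+1}+\frac{d_v^2+d_c^2}{6W^2}\leq\frac{2\Delta}3.
\end{equation}

\emph{Monotonicity.}
Each $\bu^t$ is even in every coordinate $i_j$ and nondecreasing in $|i_j|$. Indeed, $f$, $Q$, and shortening on a centered box preserve this property. The operator $A$ is a product of one-dimensional averages. Such an average changes by $(u(i+w+1)-u(i-w))/W$ from $i$ to $i+1$, which is an increment for $i\geq0$ because $|i-w|\leq i+w+1$.

Let $\tilde\bu^t$ equal $\bu^t$ on $\{i_1>w\}$ and $\zero$ elsewhere. Form $\bz,\bv,\by$, and $\mathcal E_t$ from $\tilde\bu^t$. These profiles are nondecreasing in $i_1$ everywhere. For $j\geq2$, they are nondecreasing in $i_j$ on $\{i_j\geq0\}$. We also have $\tilde\bu^{t+1}\preceq\tilde\bu^t$ and
\begin{equation}\label{eq:admissible}
 \tilde\bu^{t+1}(\bi)\preceq f(\by(\bi))\quad
 \text{if $i_1>3w$, or if $|i_j|\leq R-2w$ for all $j\geq2$.}
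\end{equation}
For $i_1\leq w$ the left side is $\zero$. For $i_1>w$, under either condition, each position of $\bi+K_{2w}$ with first coordinate at most $w$ lies in $\Pi_s$. Thus $\tilde\bu^t=\bu^t$ on $\bi+K_{2w}$, and equality holds.

\emph{The path.}
Write $[k]=(k,\ldots,k)$. Let $\theta>0$ be a number to be chosen independently of $L$, and put
\[
 J=\lceil1/\theta\rceil,\qquad k_j=\lceil L/2\rceil+w+j(n+4w),\qquad \bp_j=[k_j+2w].
\]
Start the window at $(-w-n,w,\ldots,w)$, where $\mathcal E_t=0$. Raise the first coordinate by unit steps to $3w$. Then use positive unit steps to visit $\bp_0,\ldots,\bp_{J-1}$. The number of steps is $N\leq dL/2+N_0$, with $N_0$ independent of $L$.

During the first part, the other coordinates of the window lie in $[w+1,R-2w]$. Afterward, the window lies in $\{i_1>3w\}$. In both parts its $K_w$-neighborhood has $i_j\geq1$ for $j\geq2$. By~\eqref{eq:admissible}, Lemma~\ref{lem:step} applies to each step with $\bu=\tilde\bu^t$ and $\bu'=\tilde\bu^{t+1}$.

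Let $\Theta_t$ be the sum, over all $N$ steps, of the nonnegative last term of~\eqref{eq:step}. Telescoping in space and in time gives
\begin{equation}\label{eq:pathbound}
 \mathcal E_t(\bp_j)\leq\frac{2\Delta}3+\Theta_t\quad(0\leq j<J),\qquad \sum_{t\geq0}\Theta_t\leq\frac NW.
\end{equation}

\emph{An almost homogeneous block.}
Put $\bi_j=\bp_j+[1]$. At most $6N/(W\Delta)$ times $t$ have $\Theta_t>\Delta/6$. At most $J/\theta$ times have $\HH(\bu^t(\bi_j)-\bu^{t+1}(\bi_j))>\theta$ for some $j<J$. Choose a time
\begin{equation}\label{eq:time}
 t\leq\frac{6N}{W\Delta}+\frac J\theta
\end{equation}
of neither kind. The entropy is nondecreasing along the positive diagonal and lies in $[0,1]$. So some $j<J$ has $\HH(\bu^t([k_{j+1}])-\bu^t([k_j]))\leq\theta$. Put $\bx=\bu^t(\bi_j)$. The block $\{k_j,\ldots,k_{j+1}\}^d$ lies in $\{i_1>w\}$, and its values determine both $\mathcal E_t(\bp_j)$ and $\bu^{t+1}(\bi_j)$. We have shown that
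\begin{equation}\label{eq:almost}
 \text{all values on the block and the update at $\bi_j$ are within $\theta$ of $\bx$,}\qquad \mathcal E_t(\bp_j)\leq\tfrac56\Delta.
\end{equation}

For sufficiently small $\theta$, any configuration on a block of this fixed size that satisfies~\eqref{eq:almost} has $\HH(\bx)\leq\xi$. Otherwise let $\theta\to0$ and pass to a convergent subsequence of the points $\bx$. By continuity, the limit is a fixed point of $T$ with $\HH\geq\xi$ and $U\leq5\Delta/6$, contrary to the hypothesis. This choice of $\theta$ does not involve $L$.

Finally, monotonicity gives $\bu^{t'}(\bi)\preceq\bx$ whenever $t'\geq t$ and $\norm{\bi}_\infty\leq L/2$. The right side of~\eqref{eq:time} is at most $3dL/(W\Delta)+t_0$, as required.
\end{proof}

\section{An energy barrier and necessary shortening}\label{sec:barrier}
Steps 4 and 5 use a form of the potential in which one term is strongly convex. We isolate the required properties here and verify them in Sections~\ref{sec:regnec} and~\ref{sec:mnnec}. All profiles in this section live on the torus.

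\begin{definition}[Barrier assumptions]\label{def:barrier}
Let $\Y$ be a compact convex subset of a real Hilbert space, and let $\Gamma,\Xi:\Y\to\mathbb R$ be continuous. Put $P=\Gamma-\Xi$. For a $\Y$-valued profile $\zeta$, put
\[
 E(\zeta)=\sum_{\bi}\bigl[\Gamma(\zeta(\bi))-\Xi(A\zeta(\bi))\bigr].
\]
Let $\kappa,\eta\in(0,1]$, $\beta=\kappa\eta^2/8$, and $0<\delta\leq\beta/20$. Assume the following.
\begin{enumerate}
\item[(E1)] $\Gamma-\kappa\norm\cdot^2$ is convex, and $P(y)\geq\kappa\norm y^2$ whenever $\norm y\leq\eta$.
\item[(E2)] $P_\star:=\min\{P(y):\norm y\geq\eta\}\leq\delta$. Let $y_\star$ be a minimizer.
\item[(E3)] For each set $S$ there is a continuous path of profiles $\zeta_\tau$, $\tau\geq0$, with $\zeta_0\equiv y_\star$ and $E(\zeta_\tau)\leq VP_\star+|S|$. It satisfies $A\zeta_\tau(\bi)\to0$ whenever the recursion~\eqref{eq:DE} tends to $\zero$ on $\bi+K_{2w}$.
\end{enumerate}
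\end{definition}

By (E1), $P\geq8\beta>\delta$ on $\{\norm y=\eta\}$. Thus (E1) and (E2) imply that $\norm{y_\star}>\eta$ and that $y_\star$ is a local minimizer of $P$ on $\Y$.

\begin{theorem}[Necessary shortening]\label{thm:barrier}
Under Definition~\ref{def:barrier}, let $d\geq2$, $L\geq dW/\delta$, and $c_1=(\beta/60)^2$. If $S$ decodes, then $|S|\geq W^d(c_1\sqrt d/\delta)^{d-1}$, and every hypercube containing $S$ has side greater than $c_1\sqrt d\,W/(4\delta)$.
\end{theorem}

\subsection{The cost of a boundary}
For an integer $\Lambda\geq2$, let $\bk_\Lambda,\bk'_\Lambda$ be independent and uniform on $\{0,\ldots,\Lambda-1\}^d$. The boundary of a set $\Omega$ at scale $\Lambda$ is measured by
\[
 I_\Lambda(\Omega)=\mathbb E\,\bigl|\{\bi\in\Omega:\bi+\bk_\Lambda-\bk'_\Lambda\notin\Omega\}\bigr|.
\]
In particular, $I_W(\Omega)=\sum_{\bi\in\Omega,\,\bi'\notin\Omega}\varpi(\bi-\bi')$, where $\varpi=p_w*p_w$ on the torus.

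\begin{lemma}[Energy controls the boundary]\label{lem:energy}
Let $y=A\zeta$. If $\norm y\leq\eta/2$ on $\Omega$ and $\norm y\geq\eta/2$ off $\Omega$, then
\begin{equation}\label{eq:energy}
 E(\zeta)-VP_\star\geq\beta I_W(\Omega)-\delta|\Omega|.
\end{equation}
\end{lemma}
\begin{proof}
Jensen's inequality for $\Gamma-\kappa\norm\cdot^2$ gives
\begin{equation}\label{eq:jensen}
 E(\zeta)-\sum_{\bi}P(y(\bi))\geq\kappa\sum_{\bi,\bj}p_w(\bi-\bj)\norm{\zeta(\bj)-y(\bi)}^2
 \geq\frac\kappa2\sum_{\bi,\bi'}\varpi(\bi-\bi')\norm{y(\bi)-y(\bi')}^2.
\end{equation}
For the second inequality, fix $\bj$ and bound the mean squared distance from $\zeta(\bj)$ below by the variance of $y(\bi)$.

Split the complement of $\Omega$ into $\Omega_1$, where $\norm y\leq\eta$, and $\Omega_2$, where $\norm y>\eta$. The difference $P(y)-P_\star$ is at least $-\delta$ on $\Omega$, at least $2\beta-\delta\geq\beta$ on $\Omega_1$, and nonnegative on $\Omega_2$. Pairs in $\Omega\times\Omega_1$ contribute at most $|\Omega_1|$ to $I_W(\Omega)$, so the potential on $\Omega_1$ pays for them. A pair in $\Omega\times\Omega_2$ has $\norm{y(\bi)-y(\bi')}\geq\eta/2$ and occurs twice in the last sum of~\eqref{eq:jensen}. It contributes at least $2\beta\,\varpi(\bi-\bi')$ there.
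\end{proof}

\begin{lemma}[Isoperimetry for hypercube coupling]\label{lem:iso}
Let $\Lambda=2^jW$ with $j\geq1$, and let $L\geq2d\Lambda$. If $1\leq|\Omega|\leq(\sqrt d\,\Lambda/3)^d$, then $I_W(\Omega)\geq|\Omega|/(5\cdot2^j)$.
\end{lemma}

The proof shows that a step at scale $\Lambda$ leaves $\Omega$ with probability at least one half, and then descends to scale $W$. The factor $\sqrt d$ comes from examining $d$ steps at once.

\begin{proof}
Let $B_\Lambda$ be convolution with the law of $\bk_\Lambda-\bk'_\Lambda$, so that $I_\Lambda(\Omega)=(1_\Omega,(\mathrm{Id}-B_\Lambda)1_\Omega)$ in $\ell^2$ of the torus. Its Fourier multiplier is $\prod_{l=1}^d|\sigma_\Lambda(\vartheta_l)|^2\geq0$, where $\sigma_\Lambda(\vartheta)=\Lambda^{-1}\sum_{k=0}^{\Lambda-1}e^{\mathrm ik\vartheta}$.

Each coordinate of a sum of $d$ steps is, up to a shift, a sum of $2d$ independent uniform variables on $\{0,\ldots,\Lambda-1\}$. Its possible values are distinct modulo $L$. Write each variable as a uniform variable on $\{0,\ldots,\Lambda/2-1\}$ plus $\Lambda/2$ times a fair bit. Condition on all but one of these smaller uniform variables. Every atom of the sum is then at most
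\[
 \frac2\Lambda\binom{2d}{d}4^{-d}\leq\frac2{\Lambda\sqrt{\pi d}}.
\]
The coordinates are independent. Jensen's inequality for the spectral measure of $1_\Omega$ now gives
\[
 \left(\frac{(1_\Omega,B_\Lambda1_\Omega)}{|\Omega|}\right)^{d}
 \leq\frac{(1_\Omega,B_\Lambda^d1_\Omega)}{|\Omega|}
 \leq|\Omega|\Bigl(\frac2{\Lambda\sqrt{\pi d}}\Bigr)^d\leq2^{-d}.
\]
Hence $I_\Lambda(\Omega)\geq|\Omega|/2$.

The function $\bk\mapsto|\{\bi\in\Omega:\bi+\bk\notin\Omega\}|$ is subadditive, and $\bk_{2n}$ has the law of an independent sum $2\bk_n+\bk_2$. Therefore $I_{2n}\leq2I_n+I_2$, and by induction $I_\Lambda\leq2^j(I_W+I_2)$.

It remains to bound $I_2$. Since $W\geq3$ is odd, pairing consecutive terms gives $|\sigma_W|\leq\frac23|\sigma_2|+\frac13$. With $s_l=1-|\sigma_2(\vartheta_l)|^2$, convexity of the square gives $|\sigma_W(\vartheta_l)|^2\leq1-\frac23s_l$. The function $\tau\mapsto\prod_l(1-\tau s_l)$ is convex on $[0,1]$, so
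\[
 1-\prod_l|\sigma_W(\vartheta_l)|^2\geq\frac23\Bigl(1-\prod_l|\sigma_2(\vartheta_l)|^2\Bigr).
\]
Thus $I_2\leq\frac32I_W$, and $|\Omega|/2\leq\frac52\,2^jI_W(\Omega)$.
\end{proof}

\subsection{Crossing the barrier}
A decoded set that grows to fill the torus must pass through a size at which its boundary cost exceeds its gain.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We prove the bound on $|S|$ under a weaker assumption: density evolution tends to $\zero$ on $\bi+K_{2w}$ for at least $V/2$ positions $\bi$. Choose $j$ with
\[
 \frac\beta{20\delta}<2^j\leq\frac\beta{10\delta},\qquad\text{and put}\quad
 \Lambda=2^jW,\quad N=\bigl\lfloor(\sqrt d\,\Lambda/3)^d\bigr\rfloor.
\]
Then $j\geq1$, $L\geq2d\Lambda$, and $\frac12(\sqrt d\,\Lambda/3)^d\leq N\leq V/2$.

Along the path in (E3), the $N$th smallest of the numbers $\norm{A\zeta_\tau(\bi)}$ is continuous in $\tau$. It starts above $\eta$ and tends to zero, so it equals $\eta/2$ at some time. At that time let $\Omega$ consist of $N$ positions with the smallest values. Lemmas~\ref{lem:energy} (boundary cost) and~\ref{lem:iso} (isoperimetry) give
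\[
 |S|\geq N\Bigl(\frac\beta{5\cdot2^j}-\delta\Bigr)\geq\frac{\beta N}{10\cdot2^j}
 \geq\frac{\beta\sqrt d}{60}\,W^d\Bigl(\frac{\beta\sqrt d}{60\,\delta}\Bigr)^{d-1}
 \geq W^d\Bigl(\frac{c_1\sqrt d}\delta\Bigr)^{d-1}.
\]

Next suppose that a hypercube $C$ of side $s\leq c_1\sqrt d\,W/(4\delta)$ contains a set that decodes. Then $C$ decodes. Let $S'$ consist of the positions of $C$ within $\ell^\infty$-distance $2w$ of its complement. An update outside $C$ reads no position of $C\setminus S'$. By induction, the recursions shortened on $C$ and on $S'$ agree outside $C$. Since $s+4w\leq L/2$, the set $S'$ satisfies the weaker assumption. But
\[
 |S'|\leq4dw\,s^{d-1}<2dWs^{d-1}\leq W^d(c_1\sqrt d/\delta)^{d-1},
\]
because $2d\leq4^{d-1}$. This contradicts the first part.
\end{proof}

\section{Regular LDPC codes}\label{sec:regular}
We verify both sets of hypotheses for regular codes and obtain Theorem~\ref{thm:main}. Here $m=1$, and with $q=d_c-1$,
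\[
 f(y)=\ch\vc y^{\vc(d_v-1)},\qquad Q(x)=x^{\cc q},\qquad F(y)=H(\ch\vc y^{\vc d_v})/d_v.
\]

\begin{definition}[Potential threshold]\label{def:threshold}
For a degraded family, let $U_h$ be the potential~\eqref{eq:potential} with channel $\ch_h$, and put
\[
 \pot=\sup\{h\in[0,1]:U_h(x)\geq0\text{ for all }x\in\X\}.
\]
\end{definition}

The potential is nonincreasing in $h$, so $U_h\geq0$ for all $h<\pot$. Also $\pot\leq d_v/d_c<1$, because $U_h(\one)=1/d_c-h/d_v$. On the BEC, $\pot$ is the scalar threshold of~\cite[Definition 5.1]{KasaiBEC}.

\subsection{The sufficient condition}\label{sec:regsuff}
At a nonzero fixed point $x$, put $y=Q(x)$. The Bhattacharyya bounds~\eqref{eq:bhatt} and $d_v\geq3$ give $0<Z(y)\leq qZ(x)\leq qZ(y)^2$, so $Z(y)\geq1/q$. Lemma~\ref{lem:gap} (potential gap), with $\ch'=\ch_{h+\delta/2}$, gives
\[
 U_h(x)\geq\Delta:=\frac{\delta}{2d_v\,q^{2d_v}}.
\]
Since $\delta\leq1$, conditions~\eqref{eq:sufficient} imply~\eqref{eq:explicit} for a suitable $C_0(d_v,d_c)$. Theorem~\ref{thm:transfer} (decoding from a plate) proves statement (A).

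\subsection{The necessary condition}\label{sec:regnec}
Take $\Y=\X$, embedded by $y\mapsto(\hat y_k)_k$ in $\ell^2$ with weights $\gamma_k$. Then $\norm y^2=H(y\vc y)$. The check update acts on each coordinate by $\chi(\alpha)=1-(1-\alpha)^q$. Put
\[
 \Gamma(y)=\sum_k\gamma_k\int_0^{\hat y_k}\chi^{-1}(\alpha)\,d\alpha,\qquad \Xi=F,\qquad
 \kappa=\frac1{4q},\qquad\eta=\frac1{3q^2},
\]
and assume $\delta\leq\beta/20$. Since $G(x)=\sum_k\gamma_k\int_0^{\hat x_k}\chi$, the equality case of Young's inequality gives $U(x)=P(Q(x))$. The series for $\Gamma$ may be differentiated termwise along segments, because $\chi^{-1}$ is bounded and continuous.

\emph{Condition (E1).}
Since $\chi'\leq q$, the function $\Gamma-\norm\cdot^2/(2q)$ is convex and nonnegative. To bound $F$, we show that
\begin{equation}\label{eq:cubic}
 H(y^{\vc3})\leq Z(y)\norm y^2.
\end{equation}
For $y\neq\zero$, put $m_n=H(y^{\vc(n+2)})/\norm y^2$. The Cauchy--Schwarz inequality for $\ip{y^{\vc(n+1)}}{y}$ gives $m_n^2\leq m_{2n}$. For $n$ a power of two, it follows that $m_1\leq m_n^{1/n}\leq(Z(y)^{n+2}/\norm y^2)^{1/n}$. Letting $n\to\infty$ proves~\eqref{eq:cubic}.

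If $\norm y\leq\eta$, then $Z(y)^2\leq\hat y_1\leq\eta/\sqrt{\gamma_1}<(3/(4q))^2$. Hence $F(y)\leq\frac13H(y^{\vc3})\leq\norm y^2/(4q)$. This proves (E1) for every channel.

\emph{Condition (E2).}
Choose $h'\in(\pot,1]$ with $h'-h\leq2\delta$. Some $x$ has $U_{h'}(x)<0$. Condition (E1) for $\ch_{h'}$ shows that $y=Q(x)$ has $\norm y>\eta$. By the increment bound~\eqref{eq:increment}, its potential for $\ch_h$ satisfies $P(y)\leq U_{h'}(x)+(h'-h)/d_v\leq\delta$.

\emph{Condition (E3).}
The derivative of $P$ at $y$ in the direction of $y'=Q(f(y))$ is
\[
 \sum_k\gamma_k\bigl[\chi^{-1}(\hat y_k)-\chi^{-1}(\hat y'_k)\bigr](\hat y'_k-\hat y_k).
\]
It is negative unless $y'=y$. The local minimizer $y_\star$ therefore satisfies $y_\star=Q(f(y_\star))$. Define
\[
 \Phi(v)=A[f(Av)]_S,\qquad v^0\equiv y_\star,\qquad v^{t+1}=Q(\Phi(v^t)).
\]
This sequence decreases. Induction gives $[f(Av^t)]_S\preceq u^t$, hence $Av^{t+1}\preceq AQ(Au^t)$. Its piecewise linear interpolation $\zeta_\tau$ thus has the convergence property in (E3).

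For the energy bound, put $E_S(v)=\sum_{\bj}\Gamma(v(\bj))-\sum_{\bi\notin S}F(Av(\bi))$, which is at least $E(v)$. For $t<\tau<t+1$, the gradient relation~\eqref{eq:gradients} and the symmetry of $A$ give
\[
 \frac d{d\tau}E_S(\zeta_\tau)=\sum_{\bj,k}\gamma_k
 \Bigl[\chi^{-1}\bigl(\hat\zeta_{\tau,k}(\bj)\bigr)-\widehat{\Phi(\zeta_\tau)}_k(\bj)\Bigr]
 \bigl(\hat v^{t+1}_k(\bj)-\hat v^t_k(\bj)\bigr).
\]
The square bracket is nonnegative because $Q(\Phi(\zeta_\tau))\preceq v^{t+1}\preceq\zeta_\tau$, and the last factor is nonpositive. Therefore
\[
 E(\zeta_\tau)\leq E_S(v^0)=VP_\star+|S|F(y_\star)\leq VP_\star+|S|.
\]
Theorem~\ref{thm:barrier} (necessary shortening) proves statement (B) with $c_0=c_1/4\leq\beta/20$, where $\beta=1/(288q^5)$. This completes the proof of Theorem~\ref{thm:main}.

\section{MacKay--Neal codes}\label{sec:mn}
The same two spatial theorems now give Theorem~\ref{thm:mn}. In the $(\ell,r,g)$ ensemble, punctured variables have $\ell$ sockets of type 1, and transmitted variables have $g$ sockets of type 2. Each check has $r$ sockets of type 1 and $g$ of type 2. Thus $D=(r,g)/(r+g)$, there are $1/(r+g)$ transmitted variables per edge, and
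\[
 f(\by)=\bigl(y_1^{\vc(\ell-1)},\ \ch\vc y_2^{\vc(g-1)}\bigr),\qquad
 Q(\bx)=\bigl(x_1^{\cc(r-1)}\cc x_2^{\cc g},\ x_1^{\cc r}\cc x_2^{\cc(g-1)}\bigr).
\]
The design rate is $r/\ell$. Put $\eps_c=1-r/\ell$.

\subsection{The sufficient condition}\label{sec:mnsuff}
The potentials in~\cite{KasaiBEC,KasaiBMS} equal $(r+g)U$. We use three results of those papers.
\begin{enumerate}
\item[(K1)] Let $r=g=3$ and $\ell\geq4$. On every BMS channel of capacity greater than $3/\ell$, each nonzero fixed point has positive potential~\cite[Section 6, Theorem 6.3]{KasaiBMS}. For $\ell\leq32$, that proof uses exact interval certificates.
\item[(K2)] The same conclusion holds on the BEC$(\eps)$, $0<\eps<\eps_c$, for all $\ell>r\geq2$, $g\geq2$~\cite[Lemma 6.3 and Section 6.4]{KasaiBEC}.
\item[(K3)] For the degrees in (K2) and the BEC$(\eps)$, $0<\eps<1$, there are a vector $\boldsymbol\alpha>0$ and $0<\theta<1$ with $T(\tau\boldsymbol\alpha)\leq\theta\tau\boldsymbol\alpha$ for $0\leq\tau\leq1$~\cite[Lemma 6.1]{KasaiBEC}.
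\end{enumerate}

At a nonzero fixed point, put $Z_*=\max\{Z(x_1),Z(x_2)\}>0$. In case (i), the bounds~\eqref{eq:bhatt} give $Z_*\leq(5Z_*)^2$, so $Z_*\geq z_0:=1/25$. In case (ii), apply (K3) at $\eps_c$. For $\eps\leq\eps_c$ there is then no nonzero fixed point below $\boldsymbol\alpha$, so $Z_*\geq z_0:=\min\{\alpha_1,\alpha_2\}$. Since $Q_2(\bx)$ is degraded from both $x_1$ and $x_2$, we have $Z(Q_2(\bx))\geq z_0$ in either case.

Mix $\ch$ with $\one$ to obtain $\ch'\succeq\ch$ of capacity $r/\ell+\delta/2$. By (K1) or (K2), Lemma~\ref{lem:gap} (potential gap) applies and gives
\[
 U(\bx)\geq\Delta:=\frac{z_0^{2g}\,\delta}{2(r+g)}.
\]
Theorem~\ref{thm:transfer} (decoding from a plate), with $d_v=\max\{\ell,g\}$ and $d_c=r+g$, proves (A) in both cases.

\subsection{The necessary condition on the BEC}\label{sec:mnnec}
For MN codes the convex term comes from the variables. Identify densities with erasure probabilities and let $\eps=\eps_c-\delta>0$. Take $\Y=[0,1]\times[0,\eps]$, with $\norm{\bx}^2=(rx_1^2+gx_2^2)/(r+g)$. The map $f:[0,1]^2\to\Y$ is an increasing bijection in each coordinate. Put $\Xi=G$ and
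\[
 (r+g)\,\Gamma(\bx)=\frac{r(\ell-1)}\ell\,x_1^{\ell/(\ell-1)}+(g-1)\,\eps^{-1/(g-1)}x_2^{g/(g-1)}.
\]
The gradient of $\Gamma$ for this inner product is $f^{-1}$.

\emph{Conditions (E1) and (E2).}
Both components of $f$ have derivative at most $\max\{\ell,g\}$. Hence $\Gamma-\norm\cdot^2/(2\max\{\ell,g\})$ is convex. Integrating $Q_1\leq(r-1)x_1+gx_2$ and $Q_2\leq rx_1+(g-1)x_2$ along a ray gives, for every $\alpha>0$,
\[
 (r+g)\,G(\bx)\leq\binom r2x_1^2+rg\,x_1x_2+\binom g2x_2^2
 \leq\Bigl[\binom r2+\frac{r^2g^2}{4\alpha}\Bigr]x_1^2+\Bigl[\binom g2+\alpha\Bigr]x_2^2.
\]
The exponent of $x_1$ in $\Gamma$ is less than two, and so is that of $x_2$ if $g\geq3$. If $g=2$, the coefficient of $x_2^2$ in $(r+g)\Gamma$ is at least $1/\eps_c>1$, and we take $\alpha<1/\eps_c-1$. As $\Gamma$ is smallest at $\eps=\eps_c$, condition (E1) holds with $\kappa,\eta$ depending only on the degrees. We may take $\eta^2\leq r/(r+g)$. The point $(1,\eps)$ then has norm at least $\eta$ and $P(1,\eps)=\delta/(r+g)$, which gives (E2).

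\emph{Condition (E3).}
Assume $\delta\leq\beta/20$. The derivative of $P$ at $\bx$ toward $T\bx$ is $\ip{f^{-1}(\bx)-f^{-1}(T\bx)}{T\bx-\bx}$, which is negative unless $T\bx=\bx$. So the minimizer $\bx_\star$ in (E2) is a fixed point.

First move linearly from the constant profile $\bx_\star$ to $[\bx_\star]_S$. The terms $\Gamma$ do not increase. By~\eqref{eq:increment} and~\eqref{eq:gradients}, the total decrease of the terms $G$ is at most $\sum_{\bi}\HH(\bx_\star-A\zeta(\bi))\leq|S|$. Thus $E\leq VP_\star+|S|$ on this segment.

Next iterate the update in~\eqref{eq:DE} from $[\bx_\star]_S$ and interpolate linearly. These iterates decrease and lie below $\bu^t$, which gives the convergence property. Between two iterates, $f(AQ(A\zeta_\tau))\leq\zeta_\tau$ outside $S$ by order preservation. Hence
\[
 \frac d{d\tau}E(\zeta_\tau)=\sum_{\bi\notin S}
 \Bigl\langle f^{-1}(\zeta_\tau(\bi))-AQ(A\zeta_\tau)(\bi),\frac d{d\tau}\zeta_\tau(\bi)\Bigr\rangle\leq0.
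\]
This proves (E3). Theorem~\ref{thm:barrier} (necessary shortening) gives (B), with $c_0=\min\{c_1/4,\eps_c/2\}$.

\subsection{Finite codes and transmitted rate}\label{sec:mnrate}
The last assertion of Theorem~\ref{thm:mn} follows by the selection argument of~\cite[Section 6.5]{KasaiBEC}. Let each position have $M$ transmitted variables before shortening. Let $X_t$ be the number of punctured variables that remain unknown after $t$ iterations over the noiseless channel, divided by the transmitted length. By~\cite[equation (88) and Lemma 6.5]{KasaiBEC}, whose proofs do not use the shape of $S$, the transmitted rate of a graph is at least
\begin{equation}\label{eq:rate}
 \frac r\ell-\frac{|S|}{V-|S|}-X_t.
\end{equation}
Let $Y_t$ be the average transmitted-bit error probability of the same graph over $\ch$.

Fix $L$ so that $|S|/(V-|S|)\leq\xi/2$ for $S=\Pi_s$. The plate decodes over $\ch$, and therefore also over the noiseless channel. Choose $t$ so that the density-evolution values of $X_t$ and $Y_t$ sum to at most $\xi/4$. The depth-$t$ neighborhood of a random variable node can be coupled to the computation tree with failure probability $O(1/M)$~\cite[proof of Lemma 6.4]{KasaiBEC}. This coupling does not involve the channel. For large admissible $M$ we obtain $\mathbb E(X_t+Y_t)\leq\xi/2$, so some graph has $X_t+Y_t\leq\xi/2$. By~\eqref{eq:rate}, it has the required rate and error probability. This completes the proof of Theorem~\ref{thm:mn}.

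\section{Discussion}\label{sec:discussion}
A potential gap at the nonzero fixed points suffices for decoding from a bounded plate over BMS channels, with the explicit sizes~\eqref{eq:explicit}. For regular codes on BMS channels and MN codes on the BEC, an energy barrier shows that no other shape improves the order $W^d\delta^{-(d-1)}$ near the threshold, in any fixed dimension $d\geq2$ and on large tori. The critical side of a hypercube has order $\sqrt d\,W/\delta$ in the same regime.

The constants $c_0$ and $C_0$ are far apart, and we do not claim that the width $\delta^{-1/2}$ is necessary. The additive time $t_0$ comes from compactness and is not estimated. The converse is not proved for MN codes on non-erasure channels, where we have neither of the two convex forms used above. Some degree restriction is to be expected in Theorem~\ref{thm:mn}(i): coupled $(\ell,2,2)$ chains with $\ell\in\{3,4,5\}$ already fail on certain binary symmetric channels of capacity above their rate~\cite[Theorem 1.2]{KasaiBMS}. All conclusions concern density evolution and average bit errors. Block errors and the exact leading constant of the critical size remain to be studied.

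\end{document}
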